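\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1}. \textit{#2}\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\begin{center}
{\LARGE Lower Bounds on the Correlation Length of\medskip\\
Generalized Gibbs Ensembles of the Toda Chain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}. For a confining polynomial potential $V$ and pressure $P>0$, the generalized Gibbs ensemble of the classical Toda chain is exponentially mixing in space. We prove that, outside of thermal equilibrium, the mixing is never faster than exponential: the correlation length $\xi$ is strictly positive whenever $\deg V\ge4$. The same length governs the finite size error of Spohn's free energy formula. Nor is the rate uniform in $V$. For $V(x)=\beta(x^2-1)^2/8$ at fixed $P$, we show that $\xi$ diverges as $(\log\beta)^2$ for $\beta\to\infty$ and determine it up to a bounded error. The proofs construct subleading eigenvalues of the transfer operator from a linear differential equation.

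\section{Introduction}

A hydrodynamic description presupposes cells which are large compared to the correlation length of the local state. For an integrable system the local states are generalized Gibbs ensembles (GGE). Those of the classical Toda chain are labelled by a pressure $P>0$ and a potential $V$, which enters through the weight $\exp(-\tr V(L_N))$, with $L_N$ the Lax matrix. For polynomial $V$, Spohn \cite{S} computed the free energy by comparison with the Dumitriu-Edelman matrices. It equals the chemical potential $\lambda$ of a mean-field log-gas, which is fixed by a classical thermodynamic Bethe ansatz (TBA) equation. His argument rests on a transfer matrix with a spectral gap. Because of the gap the GGE is exponentially mixing, and the partition function of a ring of $N$ sites is $\e^{-\lambda N}$ up to an exponentially small relative error.

Since then Guionnet and Memin \cite{GM} have treated continuous potentials of polynomial growth through a large deviation principle, and an explicit rate function has been obtained in \cite{GGKL}. For polynomial potentials, Mazzuca and Memin \cite{MM} prove central limit theorems and exponential decay of correlations for the Toda chain and related lattices. The known results on spatial decay are upper bounds, with a rate which is not computed. For quadratic $V$ the sites are independent and $\e^{-\lambda N}$ is exact. We know of no lower bound for any other $V$. In view of the exact solution one could hope for superexponential decay, or at least for a rate which depends only on $P$ and on the degree of $V$.

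We show that neither is true. For every confining polynomial $V$ of degree at least four and every $P>0$, the correlation length $\xi$ is strictly positive (Theorem 5.1). For the double well $V(x)=\beta(x^2-1)^2/8$, with $P$ fixed and $\beta\to\infty$,
\begin{equation}\label{main}
\xi=\frac{2\big(\log(4\beta)-\psi(P/2)\big)^2}{\pi^2\,\psi'(P/2)}+O(1),\qquad \psi=\Gamma'/\Gamma
\end{equation}
(Theorem 6.1). Our transfer operator is not self-adjoint, so general spectral theory does not supply even one nonzero eigenvalue besides the leading one. We therefore first translate the eigenvalue problem into a connection problem for a linear differential equation. The latter is solved by a winding number argument for general $V$ and by matched asymptotics for the double well.

\section{Transfer operator, moments, and correlation length}

Throughout, $P>0$ and $V$ is a real polynomial of even degree $\kappa=2d+2\ge4$ with positive leading coefficient. The periodic Lax matrix $L_N$ has diagonal entries $b_j$ and off-diagonal entries $a_j=\e^{-r_j/2}$, where $r_j$ is the stretch. We set $t_j=a_j^2$ and $\omega_j=(b_j,t_j)\in\R\times\R_+$. The GGE is
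\begin{equation}
Z_N^{-1}\,\e^{-\tr V(L_N)}\prod_{j=1}^N t_j^{P-1}\dd t_j\,\dd b_j .
\end{equation}
According to \cite{S}, $-N^{-1}\log Z_N\to\lambda$, where $\lambda$ and the density $\varrho^*>0$ solve
\begin{equation}\label{tba}
V(x)-2\int_\R\log|x-y|\,\varrho^*(y)\,\dd y+\log\varrho^*(x)=\lambda,\qquad\int_\R\varrho^*(x)\,\dd x=P .
\end{equation}
With $\langle\cdot\,;\cdot\rangle$ the infinite volume covariance, the correlation length is defined by
\begin{equation}\label{xi}
\e^{-1/\xi}=\sup_{F,G}\,\limsup_{n\to\infty}|\langle F;G_n\rangle|^{1/n}.
\end{equation}
Here $F,G$ are bounded local functions and $G_n$ is $G$ shifted by $n$ sites. Superexponential decay means $\xi=0$.

It is useful to describe the sites through moments. Let $\cP_k$ be the open cone of real polynomials of degree $2k$ which are strictly positive on $\R$, let $\cP=\bigcup_{k\ge0}\cP_k$, and let $\cC_k\subset\R^{2k+1}$ be the closed dual cone of $\cP_k$. A vector $s$ acts on polynomials by $s(x^j)=s_j$ and is identified with the series $s(z)=\sum_js_jz^{-j-1}$. Let $J$ be a Jacobi matrix with first entries $\omega_1,\dots,\omega_k$. The moments $s_j=(J^j)_{11}$, $j\le2k$, map $(\R\times\R_+)^k$ bijectively onto the slice $s_0=1$ of the interior of $\cC_k$. Attaching a site $(b,t)$ on the left multiplies $\det(z-J)$ by $z-b-ts(z)$. It replaces $s$ by $m(b,ts)$ and increases $\tr V(J)$ by $h(b,ts)$, where
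\begin{equation}
m(b,s)(z)=\frac1{z-b-s(z)},\qquad h(b,s)=V(0)-\mathrm{Res}\Big[V'(z)\log\Big(1-\frac{b+s(z)}z\Big)\Big]
\end{equation}
and $\mathrm{Res}$ is the coefficient of $z^{-1}$. Both $h$ and $m=(m_0,\dots,m_\kappa)$ are polynomial in $b,s_0,\dots,s_{2d}$. The map $m$ from $\R\times\R^{2d+1}$ to the hyperplane $m_0=1$ has a polynomial inverse, and $m(b,s)\in\cC_{d+1}$ exactly if $s\in\cC_d$. On $\R\times\cC_d$, for some $c>0$,
\begin{equation}\label{hb}
h(b,s)\ge 2c\,(|b|+|s|)-C .
\end{equation}
Indeed, for $V=x^\kappa$ evaluate the new trace in the basis formed by the new site and the eigenvectors of $J$. Jensen's inequality gives $h\ge m_\kappa$. By homogeneity and $|m_i|\le m_\kappa^{i/\kappa}$, a monomial $x^j$ contributes $O(m_\kappa^{j/\kappa})$, and $|b|+|s|\le C(1+m_\kappa)$. A bounded imaginary shift of $b$ also adds only terms of lower order. Hence \eqref{hb} holds for $\Re h$ on every horizontal strip.

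For a bounded function $F$ of $\omega_1,\dots,\omega_k$ the transfer operator is defined by
\begin{equation}\label{T}
(TF)(\omega_1,\omega_2,\dots)=\int_\R\dd b\int_0^\infty\dd t\;t^{P-1}\e^{-h(b,ts)}F((b,t),\omega_1,\dots,\omega_{k-1}),
\end{equation}
with $s$ the moment vector of $\omega_1,\dots,\omega_d$. The result depends on $\max(d,k-1)$ sites. Let $\cH$ be the $L^2$ space of $d$ sites with single site weight $t^{P-1}\e^{-c(|b|+t)}$. By \eqref{hb}, $T$ is bounded on $\cH$ and $T^d$ has a bounded, strictly positive kernel. So the nonzero spectrum consists of eigenvalues of finite multiplicity, and by the Perron-Frobenius theorem $\Lambda_0>|\Lambda_1|\ge|\Lambda_2|\ge\dots$. We put $\Lambda_1=0$ if $\Lambda_0$ is the only one. For $N>\kappa$ no path in $\tr V(L_N)$ winds around the ring, and Lidskii's theorem gives $Z_N=\tr T^N=\sum_k\Lambda_k^N$.

Let $\phi_0,\tilde\phi_0>0$ be the right and left eigenfunctions for $\Lambda_0$, with $(\tilde\phi_0,\phi_0)=1$. A function $F$ of $n+d$ sites has the infinite volume average $\Lambda_0^{-n}(\tilde\phi_0,T^n(F\phi_0))$. It follows that
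\begin{equation}\label{gap}
\e^{-1/\xi}=\frac{|\Lambda_1|}{\Lambda_0}=\limsup_{N\to\infty}\big|Z_N\Lambda_0^{-N}-1\big|^{1/N}.
\end{equation}
The upper bounds are clear. If $\Lambda_1\ne0$, the generating function of $Z_N\Lambda_0^{-N}-1$ has a pole at $\Lambda_0/\Lambda_1$. So has that of $\langle F;G_n\rangle$ for suitable $F,G$, since the functions $F\phi_0$ and $G\tilde\phi_0$ are dense in $\cH$.

We need a second space. Let $\cF$ consist of the functions on $\cC_d\setminus\{0\}$ which are smooth up to the boundary and homogeneous of degree $-P$, with the $C^\infty$ topology. They are determined by their restriction to $s_0=1$, which lies in $\cH$. Reading the last factor in \eqref{T} as $F(m(b,ts))$, one sees from \eqref{hb} that $T$ is continuous on $\cF$. Moreover
\begin{equation}\label{smooth}
T^{d+1}\cH\subset\cF,
\end{equation}
because after $d+1$ steps $s$ appears only in the exponential weight. Our test functions are
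\begin{equation}
\varphi_f(s)=s(f)^{-P}=\frac1{\Gamma(P)}\int_0^\infty\tau^{P-1}\e^{-\tau s(f)}\dd\tau,\qquad f\in\cP .
\end{equation}
By uniqueness of the Laplace transform they are \textit{total}: a finite complex measure on $k$ sites which annihilates all $\varphi_f$, $f\in\cP_k$, is zero. If $\deg f\le\kappa$, then $T\varphi_f\in\cF$. For $z=E+\ii\eta$, $\eta>0$, we write $B_z(x)=(x-z)(x-\bar z)$. The following identity is proved in the Appendix.

\stm{Lemma 2.1}{As $\eta\downarrow0$, $\partial_\eta T\varphi_{gB_z}\to-2\pi\e^{-V(E)}\varphi_g$. For $g\in\cP_d$ the convergence is in $\cF$. For $g=1$ it is bounded and pointwise on $s_0=1$.}

\section{Eigenvalues, Bethe pairs}

Let $v$ be the leading coefficient of $V'$. We consider the equation
\begin{equation}\label{ode}
u''+V'u'+Qu=0,\qquad Q(z)=Pvz^{\kappa-2}+\dots,
\end{equation}
where the lower coefficients of the polynomial $Q$ are free complex parameters. We recall its asymptotic theory \cite{Si}. In each sector $S_j=\{|\arg z-j\pi/\kappa|<\pi/2\kappa\}$ there is a recessive solution, unique up to a factor. It is $z^{-P}(1+O(1/z))$ for odd $j$ and $\e^{-V}z^{P+1-\kappa}(1+O(1/z))$ for even $j$. These asymptotics hold in closed subsectors of $|\arg z-j\pi/\kappa|<3\pi/2\kappa$.

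A \textit{Bethe pair} consists of two linearly independent solutions $u_+,u_-$ of one equation \eqref{ode} such that, with the principal branch in either half-plane,
\begin{equation}\label{as}
u_\pm(z)=z^{-P}(1+O(1/z)),\qquad z\to\infty,\quad\pm\Im z\ge0 .
\end{equation}
Since $z^{-P}$ is dominant in $S_0$ and $S_\kappa$, \eqref{as} extends to slightly larger sectors and may be differentiated. The \textit{value} $\Lambda$ of the pair is defined through the Wronskian,
\begin{equation}\label{wr}
\Lambda\,(u_+'u_--u_+u_-')=2\pi\ii\,\e^{-V}.
\end{equation}
Equivalently, $\Lambda\,\partial_\eta\big(u_+(z)u_-(\bar z)\big)=-2\pi\e^{-V(E)}$ at $\eta=0$.

\stm{Proposition 3.1}{A number $\Lambda\neq0$ is an eigenvalue of $T$ on $\cH$ if and only if it is the value of a Bethe pair.}

\noindent\textit{Proof}. Steps (i) to (iii) lead from a pair to an eigenvalue, steps (iv) and (v) lead back.

\step{(i) Two Ward identities.} For a polynomial $f$ with leading coefficient $f_{\rm top}$ and non-real zeros $z_i$, set
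\[
\chi(f)=f_{\rm top}^{-P}\prod_{\Im z_i>0}u_+(z_i)\prod_{\Im z_i<0}u_-(z_i).
\]
This is holomorphic on the tube $\cP_{d+1}+\ii\R^{\kappa+1}$. There $|\chi(f)|\le C|f|^{-P}$, because the coefficients of $f$ are bounded by $|f_{\rm top}|\prod_i(1+|z_i|)$. A holomorphic function on the tube over an open convex cone, polynomially bounded in $|f|$ and in the inverse distance to the boundary, is the Laplace transform of a unique tempered distribution supported in the dual cone \cite[\S12.2]{V}. Hence $\chi(f)=\Phi(\e^{-y(f)})$ with $\Phi$ supported in $\cC_{d+1}$. The homogeneity of $\chi$ means
\begin{equation}\label{hom}
\Phi(G(\tau\,\cdot))=\tau^{-P}\Phi(G),\qquad\tau>0 .
\end{equation}

For $j=0,1$ let $X_j$ be the quadratic vector field on $\R^{\kappa+1}$ given by $X_jy(z)=z^jy(z)^2$. We claim that for all test functions $G$,
\begin{equation}\label{ward}
\Phi\big(X_jG-y(x^jV')\,G+j(2P+2)\,y_0\,G\big)=0 .
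\end{equation}
It suffices to take $G=\e^{-y(f)}$, where $f\in\cP_{d+1}$ has simple zeros. Put $f_i=f/(x-z_i)$ and $c_i=1/f'(z_i)$. Note that $X_jy(f)$ is $y\otimes y$ applied to the divided difference of $x^jf$. The partial fractions of $x^j/f$ and $x^jV'/f$ then give
\[
X_jy(f)=2j\,y_0\,y(f)+\sum_ic_iz_i^j\,y(f_i)^2,\qquad x^jV'=\frac{jv}{f_{\rm top}}f+\sum_ic_iz_i^jV'(z_i)f_i .
\]
Under $\Phi(\,\cdot\,G)$ the factors $y(f_i)$ and $y(f_i)^2$ yield $\partial_{z_i}\chi$ and $\partial_{z_i}^2\chi$. By \eqref{hom}, $\Phi(y(f)G)=P\chi$ and $\Phi(y_0\,y(f)G)=(P+1)\Phi(y_0G)$. So the terms with $y_0$ cancel, and by \eqref{ode} the left side of \eqref{ward} equals
\[
\chi(f)\Big(\sum_ic_iz_i^jQ(z_i)-jPv/f_{\rm top}\Big).
\]
The sum is the coefficient of $z^{-1}$ in $z^jQ/f$ at infinity, so the bracket vanishes.

\step{(ii) Splitting off one site.} On $\{y_0>0\}$ write $y=\tau m(b,s)$ and use the global coordinates $(\alpha_1,\alpha_0,\sigma)=(1,-b,s)/\tau$. Then $1/y(z)=\alpha_1z+\alpha_0-\sigma(z)$, $X_j=-\partial_{\alpha_j}$, and $X_jh=y(x^jV')$. Thus \eqref{ward} says that the functional $G\mapsto\Phi(\e^h\alpha_1^{2P+2}G)$ annihilates derivatives in $\alpha_0$ and $\alpha_1$. It therefore equals $\dd\alpha_0\,\dd\alpha_1\otimes\Psi$ for a distribution $\Psi$ in $\sigma$. This distribution is supported in $\cC_d$ and inherits \eqref{hom}. In the former variables, $\Phi$ agrees on $\{y_0>0\}$ with
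\begin{equation}
\tilde\Phi(G)=\int_0^\infty\tau^{P-1}\dd\tau\int_\R\dd b\;\Psi\big(\e^{-h(b,\cdot)}G(\tau m(b,\cdot))\big).
\end{equation}

A distribution supported in a compact convex set is bounded by a $C^r$ norm on that set \cite[Theorem 2.3.10]{H}. By homogeneity, $\Psi$ thus acts on all functions which decrease rapidly on $\cC_d$ along with their derivatives. By \eqref{hb}, $\tilde\Phi$ is a tempered distribution supported in $\cC_{d+1}$. Choose $\vartheta\in C_c^\infty(\R^{2d+1}\setminus\{0\})$ with $\int_0^\infty\vartheta(ts)\,\dd t/t=1$ for $s\ne0$. Then $M(F)=\Gamma(P)\Psi(\vartheta F)$ is continuous on $\cF$. Inserting this partition of unity and using \eqref{hom},
\[
\Gamma(P)\,\Psi(G)=M\Big(\int_0^\infty t^{P-1}G(t\,\cdot)\,\dd t\Big),
\]
where the origin does not contribute since $P>0$. Hence $\tilde\Phi(\e^{-y(f)})=M(T\varphi_f)$.

The difference $\Phi-\tilde\Phi$ is supported in $\cC_{d+1}\cap\{y_0=0\}$. By positivity of the Hankel matrix, this set lies on the $y_\kappa$-axis. So for monic $f$, $\chi(f)-M(T\varphi_f)$ is a polynomial in the coefficients of $f$. Substitute $R^\kappa f(x/R)$ for $f$. Both terms are $O(R^{-\kappa P})$ as $R\to\infty$, the second because $f(x/R)\ge\min f$ and its coefficients stay bounded. A polynomial in $R$ which tends to zero vanishes. Therefore
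\begin{equation}\label{chiT}
\chi(f)=M(T\varphi_f),\qquad f\in\cP_{d+1}.
\end{equation}

\step{(iii) The eigenvalue equation.} Let $g\in\cP_d$. Taking $f=gB_z$ in \eqref{chiT}, Lemma 2.1 and \eqref{wr} give $\chi(g)=\Lambda M(\varphi_g)$. In particular $M\ne0$. Taking $f=g\cdot(1+x^2/R^2)$ and $R\to\infty$ gives $\chi(g)=M(T\varphi_g)$. The distribution $G\mapsto(MT-\Lambda M)(\int t^{P-1}G(t\,\cdot)\dd t)$ thus has zero Laplace transform. Choosing $G=\vartheta F$ we find $MT=\Lambda M$ on $\cF$. If $T-\Lambda$ were invertible on $\cH$, every $F\in\cF$ would be of the form $(T-\Lambda)G$. By \eqref{smooth},
\[
\Lambda^{d+1}M(F)=M\big((T-\Lambda)T^{d+1}G\big)=0,
\]
a contradiction. So $\Lambda$ is an eigenvalue.

\step{(iv) A multiplicative eigenfunctional.} Conversely let $\Lambda\ne0$ be an eigenvalue. For the $N\times N$ Jacobi matrix $J$ with free ends, $g\in\cP$, and $F$ a function of the first sites, set
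\[
K_N(F,g)=\int F\cdot\big(g(J)_{NN}\big)^{-P}\e^{-\tr V(J)}\prod_{j<N}t_j^{P-1}\dd t_j\prod_{j\le N}\dd b_j .
\]
Let $x_i$ be the eigenvalues of $J$, $q_i$ the squared first components of its eigenvectors, and $D(x)=\det(x-J)$. The squared last components are $\prod_jt_j/(q_iD'(x_i)^2)$. By the Jacobian of \cite{DE}, $\prod\dd b_j\prod\dd t_j/t_j$ is a constant times $\prod\dd x_i$ times the Haar measure of $q\in\R_+^N/\R_+$. With respect to this measure, $K_N(\varphi_f,g)$ has the integrand
\[
\Big(\sum_iq_if(x_i)\Big)^{-P}\Big(\sum_i\frac{g(x_i)}{q_iD'(x_i)^2}\Big)^{-P}\e^{-\sum_iV(x_i)}.
\]
The substitution $q_i\to q_ig(x_i)$, which is a Toda flow \cite{Mo}, shows that
\begin{equation}\label{hankel}
K_N(\varphi_f,g)=K_N(\varphi_{fg},1).
\end{equation}

On the other hand, $K_N(F,g)=K_{N-1}(TF,g)$ for large $N$. Let $\Pi$ be the Riesz projection of $\Lambda$ and let $r\ge0$ be maximal with $(T-\Lambda)^r\Pi\ne0$. Define $M_g(F)$ as the coefficient of $(\zeta-\Lambda)^{-r-1}$ in the meromorphic function $\sum_N\zeta^{-N-1}K_N(F,g)$. Then $M_gT=\Lambda M_g$ on bounded local functions, so the $M_g$ span a finite-dimensional space. By \eqref{hankel}, $M_g(\varphi_f)=M_1(\varphi_{fg})$.

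These numbers are not all zero. By totality, $F=(T-\Lambda)^r\Pi\varphi_f\ne0$ for some $f\in\cP_d$. For $g\in\cP_{d+1}$ one has $M_g(\varphi_f)=\Lambda^{-d-2}K_{d+2}(F,g)$. Suppose that this vanishes for all such $g$. By totality, now read from the right end, one may replace $(g(J)_{NN})^{-P}$ by any bounded function of $\omega_2,\dots,\omega_{d+1}$. This gives $\Lambda F=TF=0$, a contradiction.

The functions $f\mapsto M_g(\varphi_f)$ thus span a nonzero finite-dimensional space, invariant under the commuting translations $f\mapsto fg$, $g\in\cP$. A joint eigenvector is a multiple of a multiplicative function. We obtain a functional $M$, which is a finite complex measure on any fixed number of sites, such that
\begin{equation}\label{mult}
MT=\Lambda M,\qquad M(1)=1,\qquad M(\varphi_{fg})=M(\varphi_f)M(\varphi_g).
\end{equation}

\step{(v) The pair.} For $\Im z>0>\Im w$ the number $(z-b_1)(w-b_1)+t_1$ avoids $(-\infty,0]$ and has modulus at least $|\Im z\,\Im w|$. Let $I(z,w)$ be the $M$-integral of its power $-P$. For $f=(x-z)(x-w)(x-z')(x-w')$ close to $(x^2+1)^2$ we have $M(\varphi_f)=I(z,w)I(z',w')$. Indeed both sides are holomorphic, and they agree for $w=\bar z$, $w'=\bar z'$. Exchanging $w$ and $w'$, and continuing analytically, $I(z,w)I(z',w')=I(z,w')I(z',w)$. In the limit $z'=-w'\to\ii\infty$,
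\[
I(z,w)=u_+(z)u_-(w),\qquad u_\pm(z)=M\big((z-b_1)^{-P}\big),\quad\pm\Im z>0 .
\]
Under $M$ the variable $b_1$ has the density $\Lambda^{-1}M(\int t^{P-1}\e^{-h(b,ts)}\dd t)$. It is entire and decays exponentially in horizontal strips. Shifting the contour, $u_\pm$ is entire and satisfies \eqref{as} even for $\pm\Im z\ge-1$. Since $\Lambda I(z,\bar z)=M(T\varphi_{B_z})$, Lemma 2.1 yields \eqref{wr}. In particular $u_+,u_-$ have no common zero. Differentiating \eqref{wr} shows that $Q=-(u_\pm''+V'u_\pm')/u_\pm$ does not depend on the sign, hence is entire. By Cauchy's estimates $Q$ has polynomial growth, and $Q=PV'/z+O(z^{\kappa-3})$ on the imaginary axis. Thus \eqref{ode} holds.\eop

\section{Leading eigenvalue, sum rule for the gap}

We first collect some facts on \eqref{tba}. For any mass, and any smooth potential which grows like a power and has polynomially bounded derivatives, there is a positive, rapidly decreasing solution \cite[Lemma 3.2]{GM}. By bootstrapping it is a Schwartz function. It is unique: subtract two equations, integrate against the difference of the solutions, and use that the logarithmic energy of a neutral charge is nonnegative. Next let $U(z)=\int\log|z-y|\varrho(y)\dd y$ with $\varrho\ge0$ of mass $\mu$. For $x_0\in\R$, $\varepsilon>0$, and a universal constant $C$,
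\begin{equation}\label{pot}
U(x)\le U(x_0+\ii\varepsilon)+\mu\log\Big(2+\frac{|x-x_0|}\varepsilon\Big),\qquad
\frac1{2\varepsilon}\int_{x_0-\varepsilon}^{x_0+\varepsilon}U\,\dd x\ge U(x_0+\ii\varepsilon)-C\mu .
\end{equation}
Both inequalities hold for the kernel at each fixed $y$.

For $\Lambda=\Lambda_0$ the functional \eqref{mult} is a probability measure. Write $u_*=u_+$ in this case. Then $u_-(\bar z)=\overline{u_*(z)}$ and $|u_*(z)|^2=M(\varphi_{B_z})>0$. Together with \eqref{wr}, this shows that $u_*$ has no zeros for $\Im z\ge0$. On $\R$, \eqref{wr} reads $\Im(u_*'/u_*)=\pi\varrho$ with $\varrho=\e^{-V}/(\Lambda_0|u_*|^2)$. By Cauchy's formula $u_*=\exp(-\int\log(z-y)\varrho(y)\dd y)$, and $\varrho$ has mass $P$. Thus $\varrho=\varrho^*$ and $\Lambda_0=\e^{-\lambda}$, in agreement with \cite{S}.

Next we minimize $\int\nu^2/\varrho^*-2\iint\log|x-y|\nu(x)\nu(y)$ over real $\nu\in L^2(\dd x/\varrho^*)$ with $\int\nu=1$. The functional is continuous, strictly convex, and coercive on this hyperplane. Its minimizer satisfies
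\begin{equation}
\nu=2\varrho^*\gamma,\qquad\gamma(z)=\int_\R\log|z-y|\,\nu(y)\,\dd y+\mathrm{const},
\end{equation}
and is again a Schwartz function. (This is the $P$-derivative of \eqref{tba}, the equation for the Lax density of states $\partial_P\varrho^*$.) The function $\gamma$ is harmonic for $\Im z>0$, grows as $\log|z|$, and obeys $\partial_\eta\gamma=2\pi\varrho^*\gamma$ on $\R$. It cannot have a negative minimum. Hence $\gamma>0$ in the open half-plane and $\nu\ge0$.

\stm{Proposition 4.1}{For a Bethe pair with value $\Lambda$ and $\Im z\ge0$ let
\[
w(z)=\frac{\Lambda\,u_+(z)u_-(\bar z)}{\Lambda_0|u_*(z)|^2},\qquad H(z)=\frac{\Lambda\,u_+(z)\overline{u_-(\bar z)}}{\Lambda_0\,u_*(z)^2}.
\]
Then
\begin{equation}\label{sum}
1-\Big|\frac\Lambda{\Lambda_0}\Big|^2=\int_\R|1-w|^2\,\nu\,\dd x+\frac4\pi\int_{\Im z>0}\gamma\,|H'|^2\,\dd^2z .
\end{equation}}

\noindent\textit{Proof}. $H$ is holomorphic and $|H|=|w|$, so $g=1-|w|^2$ has Laplacian $-4|H'|^2$. On $\R$, \eqref{wr} gives $\partial_\eta w=2\pi\varrho^*(w-1)$, hence $\partial_\eta g=2\pi\varrho^*(g-|1-w|^2)$. Apply Green's formula to $\gamma\Delta g$ on a large half-disc. In the limit the real axis contributes $\pi\int|1-w|^2\nu$, and by \eqref{as} the arc contributes $-\pi g(\infty)=-\pi(1-|\Lambda/\Lambda_0|^2)$.\eop

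\section{Lower bound for every non-thermal GGE}

We look for a Bethe pair with one zero in each half-plane. For a given position of the zero, this amounts to a TBA equation with an extra source. The position then has to be adjusted.

\stm{Theorem 5.1}{Let $V$ be a real polynomial of even degree $\kappa\ge4$ with positive leading coefficient and let $P>0$. Then $T$ has an eigenvalue in $(0,\Lambda_0)$. Hence $\xi>0$, and there are bounded local functions $F,G$ such that
\[
\limsup_{n\to\infty}|\langle F;G_n\rangle|^{1/n}=\limsup_{N\to\infty}\big|Z_N\e^{\lambda N}-1\big|^{1/N}=\e^{-1/\xi}>0 .
\]}

\noindent\textit{Proof}. For $z=E+\ii\eta$, $\eta>0$, solve \eqref{tba} with potential $V+2\log B_z$ and mass $\mu=P+2$,
\begin{equation}\label{src}
\varrho_z=\e^{\lambda_z-V+2U}B_z^{-2},
\end{equation}
where $U$ is the logarithmic potential of $\varrho_z$. For $\pm\Im\zeta>0$ define
\[
u_\pm(\zeta)=B_z(\zeta)\exp\Big(-\int_\R\log(\zeta-y)\varrho_z(y)\dd y\Big).
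\]
These functions are smooth up to $\R$ and satisfy \eqref{as}. On $\R$ they satisfy \eqref{wr} with $\Lambda=\e^{-\lambda_z}$. As before, the two functions $Q=-(u_\pm''+V'u_\pm')/u_\pm$ match along $\R$. They form a rational function with at most simple poles at $z,\bar z$,
\begin{equation}\label{Q}
Q(\zeta)=Q_0(\zeta)-\frac{\Xi(z)}{\zeta-z}-\frac{\overline{\Xi(z)}}{\zeta-\bar z},\qquad
\Xi(z)=V'(z)+\frac2{z-\bar z}-2\int_\R\frac{\varrho_z(y)}{z-y}\dd y .
\end{equation}
Expanding at infinity, the coefficients of the real polynomial $Q_0$ are polynomials in $E,\eta$ and the moments of $\varrho_z$. The term of order $1/\zeta$ gives
\begin{equation}\label{re}
\Re\Xi(z)=\Re V'(z)-\tfrac12\int_\R V'\varrho_z\,\dd x .
\end{equation}
If $\Xi(z)=0$, we have a Bethe pair with $\Lambda>0$. Its function $H$ vanishes at $z$ but not at infinity, so $\Lambda<\Lambda_0$ by \eqref{sum}. By Proposition 3.1 and \eqref{gap}, it remains to find a zero of $\Xi$.

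Put $A=\e^{\lambda_z+2U(\ii)}$. By \eqref{pot} at $x_0=0$, $\varepsilon=1$, and Jensen's inequality on $[-1,1]$,
\begin{equation}\label{A}
\varrho_z(x)\le A\,\e^{-V(x)}(2+|x|)^{2\mu}B_z(x)^{-2},\qquad A\le C(2+|z|)^4 .
\end{equation}
Locally uniformly in $z$, therefore, $\lambda_z$ is bounded and the potentials $U$ are equicontinuous. By uniqueness $\varrho_z$, and so $\Xi$, is continuous in $z$. We compute the winding number of $\Xi$ around the rectangle $|E|\le R$, $\eta_0\le\eta\le R$, choosing first $R$ large and then $\eta_0$ small.

\step{Sides and top.} For $\eta\ge1$ one has $\Xi=V'(z)+O(1)$. Now let $|E|\le R$, $\eta\le1$, and let $r\le1$ be maximal such that $[E-r,E+r]$ has mass at most $7/4$. Then
\begin{equation}\label{out}
\varrho_z(x)\le CR^4\,\e^{-V(x)}(2+|x|)^{2\mu}|x-E|^{-1/2},\qquad|x-E|\ge r .
\end{equation}
For $r=1$ this follows from \eqref{A}. For $r<1$ the interval has mass exactly $7/4$. Its points $y$ satisfy $|x-y|\le2|x-E|\,|\ii-y|$, which contributes a factor $(2|x-E|)^{7/2}$ to the bound on $\e^{2U(x)-2U(\ii)}$. For $E=R$, \eqref{out} implies
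\[
\int_\R V'\varrho_z\,\dd x\le\tfrac74V'(R+1)+\mu\max_{|x|\le\sqrt R}|V'(x)|+o(1)=\big(\tfrac74+o(1)\big)V'(R),
\]
uniformly in $\eta\le1$. By \eqref{re}, $\Re\Xi>0$ there. Likewise $\Re\Xi<0$ for $E=-R$, $\eta\le1$. Fix $R$ large. Going from $R+\ii\eta_0$ over the top to $-R+\ii\eta_0$, a continuous argument of $\Xi$ starts within $\pi/2$ of $0$ and ends within $\pi/2$ of $(\kappa-1)\pi$.

\step{Bottom.} We claim that $\Xi(z)\notin-\ii[0,\infty)$ for $|E|\le R$ and small $\eta$. Constants may now depend on $R$. Suppose that $\Xi(z)=-\ii\tau$ with $\tau\ge0$. On $\R$ then $Q=Q_0-2\tau\eta/B_z\le Q_0$, and by \eqref{out} the coefficients of $Q_0$ are bounded. Hence $\tilde u=\e^{V/2}u_+$ solves a real equation $\tilde u''+k\tilde u=0$ with $k\le K^2$ on $[-R-1,R+1]$, where $K\ge1$ is independent of $z$. By Sturm comparison no nonzero real solution has two zeros in $I=[E-1/K,E+1/K]$. The argument of $\tilde u$ has derivative $\pi\varrho_z$. Therefore $I$ has mass less than $1$.

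This has two consequences. The complement of $I$ has mass larger than $1$, so $A\ge c$ by \eqref{A}. Also $U(z)\ge U(\ii)+\log\eta-C$, since $|z-y|/|\ii-y|$ is at least $c\eta$ on $I$ and at least $c$ off $I$. Now \eqref{src}, \eqref{pot} at $x_0=E$, $\varepsilon=\eta$, and Jensen's inequality give
\[
\mu\ge\int_{E-\eta}^{E+\eta}\varrho_z\,\dd x\ge c\,\eta\cdot\eta^{-4}\cdot A\eta^2\ge c/\eta ,
\]
which is false for small $\eta$. This proves the claim.

Along the bottom the argument of $\Xi$ thus stays between $(\kappa-\frac52)\pi$ and $(\kappa-\frac12)\pi$. It returns to $R+\ii\eta_0$ within $\pi/2$ of $(\kappa-2)\pi$. The winding number equals $(\kappa-2)/2\ne0$, and $\Xi$ has a zero.\eop

For $\kappa=2$ the winding number vanishes, as it must for a product measure.

\section{Double well at low temperature}

In this section $V=\beta(x^2-1)^2/8$, $P>0$ is fixed, $\varepsilon=\beta^{-1/2}$, and $\ell=\log(4\beta)$. For large $\beta$ and integer $k=O(\ell)$, let $\delta_k=O(1)$ be the real solution of
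\begin{equation}\label{dk}
\ell\,\delta_k-\arg\Gamma(\tfrac12P+\ii\delta_k)=\pi k ,
\end{equation}
with the continuous argument which vanishes at $0$.

\stm{Theorem 6.1}{For $V=\beta(x^2-1)^2/8$ and fixed $P>0$, as $\beta\to\infty$,
\begin{equation}\label{thm}
\frac1\xi=\log\frac{\Gamma(P/2)}{|\Gamma(P/2+\ii\delta_1)|}+O(\beta^{-1/2}\log\beta).
\end{equation}
In particular \eqref{main} holds.}

We parametrize \eqref{ode} by
\begin{equation}\label{p}
Q=V'\sum_{j=-1}^1\frac{p_j}{z-j},\qquad p_{\pm1}=\tfrac12(P-p_0)\pm\ii\delta,\quad(p_0,\delta)\in\mathbb{C}^2 .
\end{equation}
The sum rule confines these parameters to a bounded set.

\stm{Lemma 6.2}{There are $\theta_0\in(0,1)$ and $C$ such that, for large $\beta$, every Bethe pair with $|\Lambda|\ge\theta_0\Lambda_0$ has $|p|\le C$.}

\noindent\textit{Proof}. Let $x=1+\varepsilon\zeta$ and $z_0=1+\ii\varepsilon$. We first show that, uniformly in large $\beta$,
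\begin{equation}\label{gs}
\varepsilon\varrho^*\le C\e^{-\zeta^2/9}\quad(x\ge0),\qquad\varepsilon\varrho^*\ge c_L,\quad\gamma\ge c_L\quad(|\zeta|\le L).
\end{equation}
By uniqueness $\varrho^*$ and $\nu$ are even. Let $U$ be the potential of $\varrho^*$ and $A=\e^{\lambda+2U(z_0)}$. For $x\ge0$ we have $V\ge\zeta^2/8$, so \eqref{pot} gives $\varrho^*\le A\e^{-\zeta^2/8}(2+|\zeta|)^{2P}$. Integrating, $\varepsilon A\ge c$. Jensen's inequality on $|\zeta|\le1$ gives $\varepsilon A\le C$, and the first bound follows. The second follows from
\[
U(x)\ge U(x+\ii\varepsilon)-\pi\varepsilon\sup\varrho^*\ge U(z_0)-P|\zeta|-C .
\]
The harmonic function $C\gamma/\varepsilon-\partial_\eta\gamma$ is nonnegative on $\R$ and at infinity, hence everywhere. Thus $c\,\gamma(x+\ii\varepsilon)\le\gamma(x)\le\gamma(x+\ii\varepsilon)$. By Harnack's inequality, $\gamma(x)/\gamma(z_0)$ lies between $c/(1+\zeta^2)$ and $C(1+\zeta^2)$. Since $\int_0^\infty2\varrho^*\gamma=\frac12$, we get $\gamma(z_0)\ge c$ and the third bound.

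If the lemma fails, there are pairs with $\beta\to\infty$, $|\Lambda|/\Lambda_0\to1$, and $|p|\to\infty$. By reflection assume $|p_1|\ge|p_{-1}|$, so that $|p|\le C|p_1|$. In the variable $\zeta$ the functions $\tilde u_\pm=\e^{V/2}u_\pm$ solve $\tilde u''=q\tilde u$ with $q=\varepsilon^2(\frac14V'^2+\frac12V''-Q)$. Here $q/p_1\to-1$ locally in $C^1$. The product $r=\Lambda\tilde u_+\tilde u_-/\varepsilon=w/(\varepsilon\varrho^*)$ satisfies the linear equation
\[
r'''=4qr'+2q'r .
\]
By \eqref{sum} and \eqref{gs}, $r-1/(\varepsilon\varrho^*)\to0$ locally in $L^2$, and $r$ is locally bounded in $L^2$. Dividing the equation by $p_1$, every weak limit of $r$ is constant. But $1/(\varepsilon\varrho^*)$ is at most $C$ on $[0,1]$ and at least $c\,\e^{L^2/9}$ on $[L,L+1]$. For large $L$ this is a contradiction.\eop

For bounded $p$ the equation reduces to Weber's equation near each critical point. The precise statement, proved in the Appendix, allows either sign of $V$ and any value of $\sum_jp_j$.

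\stm{Lemma 6.3}{Let $V=\beta W$, $W=\pm(z^2-1)^2/8$, and $Q=V'\sum_ip_i/(z-i)$, with $p$ in a bounded subset of $\mathbb{C}^3$. Let $j\in\{-1,0,1\}$ and let $j+\e^{\ii\theta}\R_+$ be a non-real ray on which $\Re(\e^{\ii\theta}W')\le-\frac12|W'|$. Then $u''+V'u'+Qu=0$ has a unique solution asymptotic to $\prod_i(z-i)^{-p_i}$ along the ray. It is holomorphic in $p$ and, for bounded $\zeta\in\mathbb{C}$,
\[
u(j+\varepsilon\zeta)=\varepsilon^{-p_j}\prod_{i\ne j}(j-i)^{-p_i}\,\big(Y(\zeta)+O(\varepsilon)\big).
\]
Here $Y''+W''(j)(\zeta Y'+p_jY)=0$, $Y\sim\zeta^{-p_j}$ along $\e^{\ii\theta}\R_+$, and all branches are continued along the ray.}

Explicitly, for $\Re p_j>0$ and otherwise by continuation,
\begin{equation}\label{Y}
Y(\zeta)=\frac1{\Gamma(p_j)}\int\tau^{p_j-1}\exp\Big(-\tau\zeta+\frac{\tau^2}{2W''(j)}\Big)\dd\tau ,
\end{equation}
along the half-axis on which $\tau^2/W''(j)<0$ and $\Re(\tau\e^{\ii\theta})>0$.

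\medskip\noindent\textit{Proof of Theorem 6.1}. Let $u_R^\pm$ and $u_L^\pm$ be the recessive solutions in $S_{\pm1}$ and $S_{\pm3}$, normalized to $z^{-P}$. A Bethe pair exists exactly if $u_R^+=u_L^+$, $u_R^-=u_L^-$, and these two solutions are independent. Proportionality implies equality here, by the asymptotics on the imaginary axis. Let $2\pi\ii\,\e^{-V}D_R$ be the Wronskian of $u_R^+,u_R^-$, ordered as in \eqref{wr}, and define $D_L$ likewise. For a pair, $D_R=D_L=1/\Lambda$.

Lemma 6.3 applies to $(j,\theta)=(1,\pi/3)$ and $(0,\pi/6)$, since on these rays $\arg(\e^{\ii\theta}W')\in[2\pi/3,4\pi/3]$. Both rays end in $S_1$. Their mirror images serve the other three sectors. We evaluate Wronskians at $\zeta=0$ by \eqref{Y} and the duplication formula. At $j=\pm1$ this gives
\begin{equation}\label{D}
D_{R,L}=\frac{\e^{\pm\ii\ell\delta}}{\sqrt{2\pi}\,\varepsilon\,(2\varepsilon)^{P-p_0}}\Big(\frac1{\Gamma(p_{\pm1})}+O(\varepsilon)\Big).
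\end{equation}
At $j=0$ the models for $u_R^+$ and $u_L^+$ are multiples of $Y(\zeta)$ and $Y(-\zeta)$, and $Y(0)Y'(0)=-2^{-1-p_0}\sqrt\pi/\Gamma(p_0)$. So $u_R^+=u_L^+$ is equivalent to an equation
\begin{equation}\label{I}
1/\Gamma(p_0)+O(\varepsilon)=0 .
\end{equation}
All errors are holomorphic and uniform for bounded $p$.

\step{Construction of pairs.} Let $\delta$ range over a fixed, arbitrarily long rectangle with $|\Im\delta|\le P/4$. By Rouch\'e's theorem, \eqref{I} has a unique solution with $|p_0|\le\frac12$. It is $O(\varepsilon)$ and holomorphic in $\delta$. With this choice, $D_R=D_L$ becomes
\[
\ell\delta-\frac1{2\ii}\log\frac{\Gamma(P/2+\ii\delta)}{\Gamma(P/2-\ii\delta)}+O(\varepsilon)=\pi k,\qquad k\in\mathbb{Z}.
\]
The left side has derivative $\ell+O(1)$ and is injective. So there is at most one solution for each $k$, it equals $\delta_k+O(\varepsilon/\ell)$, and by Rouch\'e's theorem it exists for $k=0,\pm1$.

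We check that such a solution also satisfies $u_R^-=u_L^-$. Since $D_R=D_L$, the difference $u_R^--u_L^-$ is a multiple of $u_R^+$. It is $o(z^{-P})$ on the negative imaginary axis. If it is nonzero, then $u_R^+$ is recessive in $S_{-2}$. Now $\e^Vu_R^+$ solves the equation with $V,p_i$ replaced by $-V,1-p_i$. It is then a multiple of the solution of Lemma 6.3 for $(j,\theta)=(0,-\pi/2)$. By \eqref{Y} with parameter $1+O(\varepsilon)$, its logarithmic $\zeta$-derivative at $0$ is bounded away from zero. But this derivative is $O(\varepsilon)$, because $V'(0)=0$ and the model for $u_R^+$ at $p_0=0$ is $Y=1$. Hence $u_R^-=u_L^-$. By \eqref{D} and \eqref{dk} we have found Bethe pairs, and so eigenvalues, with
\begin{equation}\label{list}
\Lambda^{(k)}=(-1)^k\sqrt{2\pi}\,\varepsilon\,(2\varepsilon)^P\,\big|\Gamma(\tfrac12P+\ii\delta_k)\big|\,\big(1+O(\varepsilon\ell)\big).
\end{equation}

\step{No further eigenvalues near the top.} Let $\Lambda$ be an eigenvalue with $|\Lambda|\ge\theta_0\Lambda_0$. By Proposition 3.1 and Lemma 6.2 it belongs to a pair with bounded $p$. By \eqref{I}, $p_0=-n+O(\varepsilon)$ for an integer $n\ge0$. The larger of $\Re p_{\pm1}$ is then $\frac12(P+n)+|\Im\delta|+O(\varepsilon)$. At the corresponding well \eqref{D} gives $|\Lambda|\le C\varepsilon^{1+P+n+2|\Im\delta|}$. Since $\Lambda_0\ge|\Lambda^{(0)}|\ge c\,\varepsilon^{1+P}$, necessarily $n=0$ and $\Im\delta=O(1/\ell)$. So $\Lambda$ appears in \eqref{list}.

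Finally $|\Gamma(P/2+\ii\delta)|$ is strictly decreasing in $|\delta|$ for real $\delta$, and
\[
\log\frac{\Gamma(P/2)}{|\Gamma(P/2+\ii\delta)|}=\tfrac12\psi'(P/2)\,\delta^2+O(\delta^4),\qquad\delta_1=\frac\pi{\ell-\psi(P/2)}+O(\ell^{-4}).
\]
Because $\varepsilon\ell\ll\ell^{-2}$, it follows that $\Lambda_0=\Lambda^{(0)}$ and $|\Lambda_1|=|\Lambda^{(1)}|(1+O(\varepsilon\ell))$. With \eqref{gap} this proves \eqref{thm} and \eqref{main}.\eop

\section{Conclusions}

Among the polynomial GGEs of the Toda chain, only the thermal ones mix faster than exponentially, and already for quartic potentials at fixed pressure the rate is arbitrarily small. We have not treated non-polynomial potentials. The sharp asymptotics is proved only for the symmetric double well, and the eigenvalue of Section 5 need not be the second largest.

Formula \eqref{list} has a heuristic explanation, which plays no role in the proof. At low temperature $L_N^2-1$, restricted to every second site, resembles a thermal Lax matrix at pressure $P/2$. So $t_jt_{j+1}\simeq4\varepsilon^2g_j$ with independent Gamma variables $g_j$ of parameter $P/2$. The dimerization $\log t_{2j}$ then performs a random walk, whose steps have the characteristic function $|\Gamma(P/2+\ii\delta)/\Gamma(P/2)|^2$. It needs of order $(\log\beta)^2$ steps to cover its range.

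Several ingredients have antecedents. For quadratic $V$ the reduction of \eqref{tba} to a linear differential equation is due to Opper \cite{O}, see also \cite{ABG}. Equation \eqref{ode} for general polynomials arises from the loop equations of $\beta$-ensembles \cite{CEM}. For the leading eigenvalue, \eqref{mult} corresponds to the Markov-Krein identity for the Dirichlet process, which Nakano, Trinh, and Trinh \cite{NTT} identify as the limiting spectral measure of high temperature $\beta$-ensembles. Adding sources to a TBA equation in order to reach excited states is an idea from integrable field theory \cite{DT}. The use of the zeros of $f$ as coordinates follows Sklyanin's separation of variables \cite{Sk}, and Proposition 3.1 resembles the description of Hecke operators by differential equations in \cite{EFK}.

\appendix
\section{Appendix: boundary derivative, matched asymptotics}

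\textit{Proof of Lemma 2.1}. Let $A_0(b,s)$ and $A_1(b,s)$ be the values of the functional $m(b,s)$ on $g$ and on $(x-E)^2g$. Then
\begin{equation}\label{der}
\partial_\eta T\varphi_{gB_z}(s)=-2P\eta\int_\R\dd b\int_0^\infty\dd t\;t^{P-1}\,\frac{\e^{-h}A_0}{(A_1+\eta^2A_0)^{P+1}}(b,ts).
\end{equation}
Let $g\in\cP_d$. Clearly $A_0\ge\min g>0$. Expanding $m(b,s)(z)=(z-b)^{-1}+s(z)(z-b)^{-2}+\dots$,
\[
A_1=g(E)(b-E)^2+s(g)+O\big(|b-E|^3+|b-E||s|+|s|^2\big),
\]
where $s(g)\ge c|s|$ on $\cC_d$. Moreover $A_1$ dominates a multiple of $m((x-E)^2+(x-E)^\kappa)$. So it vanishes only at $(b,s)=(E,0)$ and diverges at infinity. Hence $A_1\ge c\min\{1,(b-E)^2+|s|\}$.

Take $|s|=1$ and $\eta\le1$. Each $s$-derivative of the denominator in \eqref{der} brings a factor $t/(A_1+\eta^2A_0)$ times a polynomial in $b,t,s$. All such factors are absorbed by $\e^{-h}$. Substitute $b=E+\eta b'$, $t=\eta^2t'$. Then the integrand and each of its $s$-derivatives are dominated by a multiple of the integrable function $t'^{P-1}(1+b'^2+t')^{-P-1}$. Thus \eqref{der} is bounded in $\cF$, and it suffices to compute the pointwise limit. This is
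\[
-2P\e^{-V(E)}g(E)\int_\R\dd b'\int_0^\infty\frac{t'^{P-1}\,\dd t'}{\big(g(E)(1+b'^2)+t's(g)\big)^{P+1}}=-2\pi\e^{-V(E)}s(g)^{-P}.
\]
For $g=1$ and $s_0=1$ one has $A_0=1$ and $A_1(b,ts)=(b-E)^2+t$. Since $\e^{-h}$ is bounded, the same substitution applies.\eop

\noindent\textit{Proof of Lemma 6.3}. Let $z=j+\varepsilon\zeta$ and $u=S(\zeta)\prod_i(z-i)^{-p_i}$. Put $g=-\varepsilon\sum_ip_i/(z-i)$. Then
\[
S''+aS'+kS=0,\qquad a=W'(z)/\varepsilon+2g,\quad k=\partial_\zeta g+g^2 .
\]
The Weber equation is the case $\varepsilon=0$, marked by a subscript $0$. On the ray, for $|\zeta|\ge R_0$ large and uniformly in $\varepsilon\in[0,1]$, we have $\Re(\e^{\ii\theta}a)\le-c|\zeta|$ and $|k|\le C|\zeta|^{-2}$. Consider
\[
S(\zeta)=1-\int_\zeta^\infty\dd\zeta_1\int_{\zeta_1}^\infty\dd\zeta_2\,\exp\Big(\int_{\zeta_1}^{\zeta_2}a\Big)\,k(\zeta_2)S(\zeta_2).
\]
The exponential is bounded by $\e^{-c|\zeta_1||\zeta_2-\zeta_1|}$, so the inner integral is $O(|\zeta_1|^{-3}\|S\|_\infty)$. For large $R_0$ this is a contraction. It defines the required solution, holomorphic in $p$. The solution is unique, because an independent one grows as $\e^{-V}$ times a power.

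For $|\zeta|\le2/\varepsilon$ one has $|a-a_0|\le C\varepsilon|\zeta|^2$ and $|k-k_0|\le C\varepsilon/|\zeta|$. Thus for $|\zeta_1|\le1/\varepsilon$ the inner integrals at $\varepsilon$ and at $0$ differ by $O(\varepsilon|\zeta_1|^{-2}\|S\|_\infty)$, the range $|\zeta_2|\ge2/\varepsilon$ being exponentially small. For $|\zeta_1|\ge1/\varepsilon$ each of them separately has this size. Hence $S-S_0$ and $S'-S_0'$ are $O(\varepsilon)$ at $\zeta=R_0\e^{\ii\theta}$. On bounded sets of $\zeta$, the coefficients of the equations for $u$ and $Y$ differ by $O(\varepsilon)$. Gronwall's inequality completes the proof.\eop

\end{document}
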